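# MINIMIZING A CONCAVE FUNCTION OVER A CONVEX BODY: THE EXACT EXPONENTIAL RATE OF RANDOMIZED METHODS AT FIXED ACCURACY

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The first methods of concave minimization were designed for polytopes [20]. Horst [10], and then Tuy and Thai [21], took up the problem

$$\text{Minimize } f(x),\ \text{ s.t. } x\in D, \tag{1}$$

with $D\subset R^n$ compact and convex, and $f$ finite and concave on $R^n$. The conical method of [21] uses only values of $f$, boundary points of $D$ and supporting hyperplanes. It is proved to converge, but its work is not estimated. In this paper we determine how fast the work of the best randomized black-box method for (1) grows with $n$.

Let $n\ge2$ and let $B$ be the Euclidean unit ball. We assume that $r_0B\subset D\subset R_0B$ with $r_0,R_0>0$ known, that $D$ is given by a membership oracle, and that $f$ is given by a value oracle. Oracle calls, real arithmetic operations and random numbers have unit cost. For $0<\varepsilon<1$, call $x\in D$ an *$\varepsilon$-solution* if, for some $c\in D$,

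$$f(x)\le\min\{f(y):\ y\in\varepsilon c+(1-\varepsilon)D\}. \tag{2}$$

This notion is affinely invariant. If $f$ has Lipschitz constant $\ell$, then (2) gives $f(x)\le\min_Df+\varepsilon\ell\operatorname{diam}D$. If $D=-D$ and $-f$ is a norm, then (2) says precisely that $\|x\|\ge(1-\varepsilon)\max_D\|\cdot\|$.

Two upper bounds are known. About $\varepsilon^{-n}$ uniform random points of $D$ suffice [16]. One can also evaluate $f$ at the vertices of an approximating polytope. Improving on Barvinok [3], Naszódi, Nazarov and Ryabogin [17] showed that $C^n\varepsilon^{-(n-1)/2}$ vertices are enough. Arya, da Fonseca and Mount [1] gave a randomized construction of essentially this cost. The constant $C$ is unspecified, so for a moderate $\varepsilon$ the second bound need not improve on the first. At the coarse end, Eisenbrand, Rothvoss, Russo and Skorupinski [7] showed that the best polynomial-time ratio for the containment of convex bodies has order $n/\log n$. As far as we know, the exponential rate of (1) has not been determined for any fixed $\varepsilon$.

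Below, $C$ denotes absolute constants, not always the same.

**THEOREM 1.** *Under the above assumptions, a randomized algorithm finds an $\varepsilon$-solution of (1), with probability at least $2/3$, at a cost of at most*

$$\varepsilon^{-n/2}\,\exp\!\big(Cn^{8/9}\log^2(2/\varepsilon)\big)\,\log^C(3R_0/r_0).$$

*Its storage is polynomial in $n$, $1/\varepsilon$ and $\log(R_0/r_0)$.*

**THEOREM 2.** *Every randomized algorithm which finds an $\varepsilon$-solution with probability at least $2/3$ needs at least $\frac23\varepsilon^{-(n-1)/2}-1$ oracle calls in the worst case. This holds even if $D=-D$, $-f$ is a norm, $R_0/r_0=2/\sqrt{1-\varepsilon}$, and the oracles also return separating hyperplanes and supergradients.*

Thus, for every fixed $\varepsilon$ and, say, $R_0/r_0\le2^n$, the randomized complexity of (1) is

$$\varepsilon^{-n/2+o(n)},$$

whether one counts oracle calls or all operations. This is the square root of the cost of random search.

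A special case of (1) is the computation of the norm of a linear operator on an $n$-dimensional space, both norms being given by oracles. An approximation within a factor 2 costs $2^{n/2+o(n)}$, and no method does better. For a factor $s\to\infty$ with $s=o(n^{1/9})$, the logarithm of the optimal cost is $(1+o(1))\,n/(2s)$.

The method samples $D$ by a martingale whose steps balance a convex penalty against the logarithm of their volume. Such martingales, and their relation to the Monge–Ampère equation, were studied by Backhoff, Wang and Zhang [2]; see also [12]. Following boundary points together with their normals goes back to Dudley [6] and Bronshtein and Ivanov [5]. We compare the martingale with a squared Bessel process, in the manner of Hajek [9]. We compute it by Peaceman–Rachford splitting [14] in a space of random variables, much as in [18]. The iterates are evaluated by recursive simulation, an idea used for multistage programs by Zhang and Jaillet [22]. The example behind Theorem 2 is that of [4] and [7], with the measure of a cap estimated sharply. The main result is Theorem 1.

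## 2. DESCRIPTION OF THE METHOD

We use three known facts.

**(A)** With probability $0.99$, and at a cost polynomial in $n$ and $\log(R_0/r_0)$, one can find affine coordinates in which $B\subset D\subset C_0nB$ and half of the volume of $D$ lies in $C_0\sqrt n\,B$. Here $C_0\ge1$ is absolute. This is a dilate of the near-isotropic position [8], [11].

**(B)** In these coordinates, one can sample $D$ uniformly, up to $\sigma$ in total variation, at a cost polynomial in $n$ and $\log(1/\sigma)$ [15].

**(C)** Let $\pi(b)$ be the point of $D$ nearest to $b$. A point of $D$ within $\sigma$ of $\pi(b)$ can be found deterministically at a cost polynomial in $n$ and $\log((2+|b|)/\sigma)$ [8].

We work in these coordinates and assume that $n$ exceeds a large absolute constant. Smaller $n$ are treated at the end of Section 6. The method rests on two operations on convex functions.

*The operation $T$.* We write $P\preceq\nabla^2u\preceq P'$ when $u-\frac12\langle P\cdot,\cdot\rangle$ and $\frac12\langle P'\cdot,\cdot\rangle-u$ are both convex. Let $U(\kappa)$ be the class of functions on $R^n$ with $\kappa^{-1}I\preceq\nabla^2u\preceq\kappa I$. They have $\kappa$-Lipschitz gradients. Let $G$ be uniform on the sphere of radius $\sqrt n$, so that $E\,GG^{\top}=I$. For a step size $\delta>0$, put

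$$Tu(b)=\min_\tau\big\{E\,u(b+\sqrt\delta\,\tau G)-\delta\log\det\tau\big\}, \tag{3}$$

where $\tau$ runs over the symmetric positive definite matrices.

By polar decomposition and the rotation invariance of $G$, the minimum is unchanged if $\tau$ runs over all invertible matrices, with $|\det\tau|$ in place of $\det\tau$. Hence $T$ commutes with linear changes of variable, up to an additive constant. It is also monotone, and it commutes with the addition of affine functions.

**LEMMA 1.** *Let $u\in U(\kappa)$. The minimum in (3) is attained at a unique $\tau=\tau(b)$, continuous in $b$. Any bounds $0\prec P\preceq\nabla^2u\preceq P'$ hold also for $Tu$. If $b'=b+\sqrt\delta\,\tau G$, $a'=\nabla u(b')$ and $a=\nabla Tu(b)$, then*

$$Ea'=a,\qquad E\,(a'-a)(b'-b)^{\top}=\delta I,\qquad\|\tau\|_F^2\le n\kappa. \tag{4}$$

**Proof.** The expression in braces is strictly convex in $\tau$. It tends to infinity when $\tau$ becomes large or singular, locally uniformly in $b$. This gives the first assertion.

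After subtracting $\frac12\langle Pb,b\rangle$, the expression is jointly convex in $(b,\tau)$. After subtracting $\frac12\langle P'b,b\rangle$ instead, it is concave in $b$ for each $\tau$. Minimizing over $\tau$ gives the second assertion.

In particular $Tu$ is differentiable. The expression with $\tau$ frozen at $\tau(b)$ touches $Tu$ from above at $b$, so $Ea'=a$. Now replace $\tau$ by $(I+sX)\tau$, with $X$ any matrix, and differentiate at $s=0$. We get $E\langle a',X(b'-b)\rangle=\delta\operatorname{tr}X$. Since $Eb'=b$, this is the second identity. Its trace gives

$$n\delta=E\langle\nabla u(b')-\nabla u(b),\,b'-b\rangle\ge\delta\|\tau\|_F^2/\kappa.\qquad\blacksquare$$

The *walk for $u$* with $K$ steps from $b_0$ is defined as follows. Put $u_k=T^{K-k}u$, and let $\tau_k(b)$ be the minimizer defining $u_k(b)=Tu_{k+1}(b)$. With independent copies $G_1,\dots,G_K$ of $G$, set

$$b_{k+1}=b_k+\sqrt\delta\,\tau_k(b_k)G_{k+1},\qquad a_k=\nabla u_k(b_k),\qquad w_k=(b_k,a_k).$$

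By (4), $w_k$ is a martingale. For $w=(b,a)$ we write $Q(w)=\langle b,a\rangle$.

*The operation $R$.* Let $\beta I\preceq\nabla^2u\preceq LI$ with $\beta>0$. Let $\xi$ be a unit vector and $0<\nu\le1$. Put $N=I-(1-\nu)\xi\xi^{\top}$ and

$$u^\circ(b)=u(b)-\tfrac\beta2(1-\nu^2)\langle\xi,b\rangle^2,\qquad Ru(b)=\min_t\big\{u^\circ(b-t\xi)+\tfrac12L\nu^2t^2\big\}.$$

We have $\beta N^2\preceq\nabla^2u^\circ\preceq LI$. The convex conjugates satisfy $(Ru)^*=(u^\circ)^*+\langle\xi,\cdot\rangle^2/(2L\nu^2)$. Hence $L^{-1}N^{-2}\preceq\nabla^2(Ru)^*\preceq2\beta^{-1}N^{-2}$, that is,

$$\tfrac\beta2N^2\preceq\nabla^2Ru\preceq LN^2. \tag{5}$$

The graph of $\nabla Ru$ consists of the points

$$\Big(b+\frac{\langle\xi,a\rangle}{L\nu^2}\,\xi,\ a\Big),\qquad a=\nabla u^\circ(b),\quad b\in R^n. \tag{6}$$

*Parameters.* With a sufficiently large absolute constant $C_1$, set

$$\eta=n^{-1/9},\quad\rho=C_0\sqrt n/\eta,\quad\alpha=\eta^3,\quad\beta=\eta/\rho^2,\quad L=\alpha^{-1}+\beta,$$

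$$\varepsilon_1=(1-32\eta)\varepsilon,\quad M=(n/\varepsilon)^{10},\quad K=\lceil M^{C_1}\rceil,\quad\delta=(1-\varepsilon_1)/(nK).$$

Let $d(b)=|b-\pi(b)|^2/(2\alpha)$. Then $\nabla d(b)=(b-\pi(b))/\alpha$ and $0\preceq\nabla^2d\preceq\alpha^{-1}I$.

We shall apply $R$ to $u=d+\frac\beta2|\cdot|^2$. Let $\Gamma$ be the set of pairs $(y,g)$ such that $y\in D$ maximizes $\langle g,\cdot\rangle$ over $D$. By (6), the graph of $\nabla Ru$ is the image of $\Gamma$ under the invertible linear map

$$\Lambda(y,g)=\Big(b+\frac{\langle\xi,a\rangle}{L\nu^2}\,\xi,\ a\Big),\qquad b=y+\alpha g,\quad a=g+\beta N^2b.$$

For all $y,g\in R^n$,

$$Q(\Lambda(y,g))=\langle y,g\rangle+\alpha|g|^2+\beta|Nb|^2+\frac{\langle\xi,a\rangle^2}{L\nu^2}\ \ge\ \langle y,g\rangle. \tag{7}$$

The method is the following.

*Initialization.* Put $F=T^K(d+\frac\beta2|\cdot|^2)-\frac\beta2|\cdot|^2$. Find a point at which $|\nabla F|\le1/M$, and move the origin there. Denote the former origin by $o$. In the new coordinates, let $u=d+\frac\beta2|\cdot|^2$.

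*Step $j=1,2,\dots$*

1. Draw $Y$ from $D$ by (B), with $\sigma=2^{-n}$, and put $z=o+(Y-o)/\eta$. Set $\xi=z/|z|$ and $\nu=\min\{1,\rho/|z|\}$ (if $z=0$, take $\nu=1$ and any $\xi$). Set $v=Ru$ and $A=N/\sqrt{\eta\rho}$.
2. Find the minimizer $b_0$ of $T^Kv(b)+\frac12|Ab|^2$, with an error of at most $1/M$ in $Ab_0$.
3. Run the walk for $v$ from $b_0$, in the variable $Ab$.
4. Write $w_K=\Lambda(y,g)$ with $(y,g)\in\Gamma$. Compute $y^j\in D$ within $\eta^2\varepsilon$ of $y$, and evaluate $f(y^j)$.

The steps are independent, and the best $y^j$ is kept. The point $z$ is a rough guess at the solution, and $R$ shortens the direction in which it lies.

We shall show that there is a point $c\in D$, fixed by the initialization, such that for every $p\in R^n$

$$P\Big\{\langle p,y^j\rangle\ge\max_{\varepsilon c+(1-\varepsilon)D}\langle p,\cdot\rangle\Big\}\ \ge\ \varepsilon^{n/2}\exp(-Cn^{8/9}). \tag{8}$$

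Three things are needed: the walk must reach a given target often enough, it must be computable, and $R$ must not displace its starting point too much. We treat them in this order.

From now on, $O^*(x)$ denotes a quantity bounded in absolute value by $M^C|x|$, where $C$ does not depend on $C_1$. In Lemmas 2 and 4, $M$ may be any number above a suitable absolute constant.

## 3. PROBABILITY OF REACHING A TARGET

The matrices $\tau_k(b_k)$ will be known only approximately. In an *inexact walk*, $\tau_k(b_k)$ is replaced by a random matrix $\hat\tau_k$, chosen before $G_{k+1}$ is drawn. The step *fails* if $\|\hat\tau_k-\tau_k(b_k)\|_F>\delta$. We require that, given any past without failures, this has probability at most $\delta^2$. We still put $a_k=\nabla u_k(b_k)$.

**LEMMA 2.** *Let $u\in U(\kappa)$ and let $w^*$ lie on the graph of $\nabla u$. Let $0<\varepsilon\le1-1/n$ and $nK\delta=1-\varepsilon$. Suppose that $n,\kappa,1/\varepsilon,|w^*|,|b_0|\le M$ and $\delta\le M^{-C_1}$. If $Q(w^*-w_0)\le1$, then every inexact walk for $u$ satisfies*

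$$P\{Q(w^*-w_K)\le\varepsilon+1/M\}\ \ge\ C^{-1}n^{-4}\varepsilon^{n/2}.$$

**Proof.** Put $q_k=Q(w^*-w_k)$ and $t_k=(K-k)\delta$. Since $\nabla u$ is monotone, $q_K\ge0$.

Kill the walk just before its first failed step. Stop it when a coordinate of $b_k-b_0$ first exceeds $M^3$ in absolute value. By (4), the increments of the martingale $b_k$ have length at most $2n\sqrt{\kappa\delta}$, and the squares of these bounds sum to at most $4M^2$. By Azuma's inequality, stopping has probability at most $2n\exp(-M^4/8)$.

Applying (4) to an exact continuation from $b_k$ gives $|a_k-\nabla u(b_k)|\le\kappa^{3/2}$. So $w_k$ and $q_k$ are $O^*(1)$ up to and including the stopping time.

*a) One step.* Write $w^*-w_k=(x,p)$. Then

$$\Delta q=-\langle p,\Delta b\rangle-\langle x,\Delta a\rangle+\langle\Delta b,\Delta a\rangle.$$

For an exact step, (4) gives $E\Delta q=n\delta$ and

$$E\big(\langle p,\Delta b\rangle+\langle x,\Delta a\rangle\big)^2\ \ge\ 4E\,\langle p,\Delta b\rangle\langle x,\Delta a\rangle=4\delta q_k.$$

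A step which does not fail differs from the exact one by $O^*(\delta^{3/2})$. For such a step, therefore,

$$\Delta q=O^*(\sqrt\delta),\qquad E\Delta q=n\delta+O^*(\delta^{3/2}),\qquad E(\Delta q)^2\ge4\delta q_k-O^*(\delta^{3/2}). \tag{9}$$

*b) A test function.* Let $\theta=M^4$ and $\varphi(s)=\theta^{-1}\log(1+e^{\theta(\varepsilon-s)})$. This function is convex and decreasing, and $\varphi(s)\ge(\varepsilon-s)_+$. Also $|\varphi^{(i)}|\le C\theta^i\varphi$ for $i\le6$.

For $q,t\ge0$, let $X_m=|\sqrt q\,e_1+\sqrt t\,Z_m|^2$, with $Z_m$ standard Gaussian in $R^m$. Put $\Phi(q,t)=E\varphi(X_n)$. The heat equation, and the representation of $X_m$ as a Poisson mixture of chi-square variables, give respectively

$$\Phi_t=n\Phi_q+2q\Phi_{qq},\qquad\partial_q^i\Phi=E\,\varphi^{(i)}(X_{n+2i}). \tag{10}$$

So $\Phi$ is convex and decreasing in $q$. Since $X_{n+2i}$ is stochastically larger than $X_n$, we also have $|\partial_q^i\Phi|\le C\theta^i\Phi$ for $i\le6$.

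For $q<0$, put $\Phi(q,t)=\Phi(0,t)+q\Phi_q(0,t)$. The extended function is $C^1$, and it is still convex and decreasing in $q$. By (10),

$$n\Phi_q-\Phi_t=-(n+2)\,q\,\Phi_{qq}(0+,t)\ge0\qquad(q<0). \tag{11}$$

On either side of $q=0$, when $q=O^*(1)$, all derivatives of $\Phi$ in $(q,t)$ of order at most three are $O^*(\Phi)$. In particular $\Phi$ changes by a factor of at most 2 within one step.

We claim that a step which does not fail satisfies

$$E\,\Phi(q_{k+1},t_{k+1})\ge\big(1-O^*(\delta^{3/2})\big)\,\Phi(q_k,t_k). \tag{12}$$

If $q_k>\max|\Delta q|$, this follows from Taylor's formula, (9), (10) and $\Phi_{qq}\ge0$. Otherwise, Jensen's inequality bounds the left side from below by

$$\Phi(q_k+E\Delta q,\ t_k-\delta)=\Phi+\delta(n\Phi_q-\Phi_t)+O^*(\delta^{3/2}\Phi).$$

Here $n\Phi_q-\Phi_t$ is nonnegative if $q_k<0$, by (11). If $q_k\ge0$, it equals $-2q_k\Phi_{qq}=O^*(\sqrt\delta\,\Phi)$. This proves (12).

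Killing costs a further factor $1-\delta^2$ per step. As $K\le1/\delta$, the product of all the factors is at least $1/2$ when $C_1$ is large. For $s\ge0$ we have $\varphi(s)\le2\varepsilon$, and for $s>\varepsilon+1/M$ we have $\varphi(s)\le\exp(-M^3)$. A stopped walk has $\Phi=O^*(1)$. Optional stopping now gives

$$\Phi(1,t_0)\le\Phi(q_0,t_0)\le4\varepsilon\,P\{q_K\le\varepsilon+1/M\}+3\exp(-M^3). \tag{13}$$

*c) The initial value.* Let $W=e_1+\sqrt{t_0}\,Z_n$, where $t_0=(1-\varepsilon)/n$. Then $\Phi(1,t_0)\ge E(\varepsilon-|W|^2)_+$. Consider the cap

$$\Omega=\{x:\ |x|^2\le\varepsilon,\ x_1\ge\varepsilon\}.$$

On $\Omega$ we have $|x-e_1|^2\le1-\varepsilon$. So the density of $W$ there is at least $\big(n/(2\pi e(1-\varepsilon))\big)^{n/2}$.

The cap contains a cone with base radius $\sqrt{\varepsilon(1-\varepsilon)}$ and height $\sqrt\varepsilon-\varepsilon\ge\sqrt\varepsilon(1-\varepsilon)/2$. The function $\varepsilon-|x|^2$ is concave and nonnegative on $\Omega$, and equals $\varepsilon(1-\varepsilon)$ at $\varepsilon e_1$. Its mean over $\Omega$ is therefore at least $\varepsilon(1-\varepsilon)/(n+1)$.

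Let $V_{n-1}$ be the volume of the unit ball of $R^{n-1}$. Multiplying these bounds and using Stirling's formula, we obtain

$$\Phi(1,t_0)\ge\Big(\frac n{2\pi e}\Big)^{n/2}V_{n-1}\,\frac{\varepsilon^{1+n/2}(1-\varepsilon)^{3/2}}{2n(n+1)}\ge C^{-1}n^{-4}\varepsilon^{1+n/2}.$$

The last quantity is at least $C^{-1}M^{-5-M/2}$, which exceeds $6\exp(-M^3)$. The lemma follows from (13). $\blacksquare$

**Remark 1.** With equality and without the error terms, (9) would describe the squared distance from a fixed point to a Brownian motion in $R^n$. The shape of $D$ can only increase the variance, and for a convex test function this helps. This is the source of the exponent $n/2$.

## 4. COMPUTATION OF THE WALK

A direct evaluation of $T^Ku$ would nest $K$ integrals. The next lemma replaces the depth $K$ by roughly $\kappa$, which in our application is $o(n)$.

**LEMMA 3.** *Let $u\in U(\kappa)$, $k\ge1$, and $n,k,\kappa,|b|,|\nabla u(0)|\le1/\delta$. Suppose that $\nabla u(z)$ can be computed deterministically within $\sigma$ at a cost polynomial in $1/\delta$ and $\log((2+|z|)/\sigma)$. Then $\nabla T^ku(b)$ and the minimizing matrix in $T(T^{k-1}u)(b)$ can be computed within $\delta$, with probability at least $1-\delta^2$. The cost is at most $\exp(C\kappa\log^2(1/\delta))$ and the storage is at most $\delta^{-C}$.*

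**Proof.** Let $\mathcal H$ be the Hilbert space of square integrable $R^n$-valued functions of $G_1,\dots,G_k$. For $y\in\mathcal H$, put

$$Z_j(y)=\delta^{-1/2}\operatorname{sym}E[\,yG_j^{\top}\mid G_1,\dots,G_{j-1}],$$

where $\operatorname{sym}X=(X+X^\top)/2$. Consider the sums $\sqrt\delta\sum_jZ_jG_j$, with $Z_j$ symmetric and depending only on $G_1,\dots,G_{j-1}$. They form a closed subspace, on which the squared norm is $\delta\sum_jE\|Z_j\|_F^2$. The orthogonal decomposition of $y$ relative to this subspace is

$$y=\sqrt\delta\sum_jZ_j(y)G_j+y^\perp.$$

Let $\psi(Z)=\frac12\big(Z+(Z^2+4I)^{1/2}\big)$, and define

$$Sy=2b+2\sqrt\delta\sum_j\psi(Z_j(y))G_j-y=2b+\sqrt\delta\sum_j\big(Z_j(y)^2+4I\big)^{1/2}G_j-y^\perp.$$

A 1-Lipschitz scalar function is 1-Lipschitz on symmetric matrices in the Frobenius norm. This applies to $\psi$ and to $s\mapsto(s^2+4)^{1/2}$. The second formula then shows that $S$ is nonexpansive.

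Let $J=2(I+\nabla u)^{-1}-I$, so that $J(z+\nabla u(z))=z-\nabla u(z)$. Differences of points on the graph of $\nabla u$ satisfy the standard inequality [19, Theorem 2.1.12]

$$(\kappa+\kappa^{-1})\langle\Delta a,\Delta b\rangle\ge|\Delta a|^2+|\Delta b|^2.$$

So $J$ has Lipschitz constant at most $(\kappa-1)/(\kappa+1)\le1-1/\kappa$. Letting $J$ act pointwise, we get a contraction $JS$ of $\mathcal H$.

Let $(b_k,a_k)$ be the end of the exact walk for $u$ with $k$ steps from $b$, and put $y^*=b_k-a_k$. By (4),

$$Z_j(y^*)=\tau_{j-1}-\tau_{j-1}^{-1},\qquad\text{hence}\quad\psi(Z_j(y^*))=\tau_{j-1}.$$

Thus $Sy^*=b_k+a_k$, and $y^*$ is the fixed point of $JS$. The two quantities we want are

$$\tau_0=\psi(Z_1(y^*)),\qquad\nabla T^ku(b)=b-Ey^*. \tag{14}$$

Start from $y_0=0$. To define $y_{i+1}$, draw and store $m$ fresh independent sequences $(G_1^l,\dots,G_k^l)$, $l=1,\dots,m$. In the first formula for $Sy_i$, replace $Z_j(y_i)$ by

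$$\hat Z_j=\frac1{m\sqrt\delta}\sum_{l=1}^m\operatorname{sym}\Big[y_i(G_1,\dots,G_{j-1},G_j^l,\dots,G_k^l)\,(G_j^l)^{\top}\Big].$$

Then apply $J$. Evaluate $\psi$ and $J$ deterministically, with a total pointwise error of at most $\sigma$. For $J$ this is done by gradient descent on a strongly convex function.

The same stored sequences serve for all arguments of $y_{i+1}$. So, once they are drawn, $y_{i+1}$ is a well defined element of $\mathcal H$. Given the earlier sequences, $\hat Z_j$ is an unbiased estimate of $Z_j(y_i)$. Since $|G|^2=n$,

$$\delta\sum_jE\|\hat Z_j-Z_j(y_i)\|_F^2\le kn\,\|y_i\|^2/m.$$

The errors $r_i=(E\|y_i-y^*\|^2)^{1/2}$ therefore satisfy

$$r_{i+1}\le(1-1/\kappa)\,r_i+2\sqrt{kn/m}\,(r_i+\|y^*\|)+\sigma.$$

By (4), $\|y^*\|\le\delta^{-C}$. Take $m$ and $1/\sigma$ to be sufficiently large fixed powers of $1/\delta$. Then $r_i\le\delta^{10}$ at an index $i=O(\kappa\log(1/\delta))$. One more batch of $m$ sequences estimates $Z_1(y_i)$ and $Ey_i$. By (14) and Chebyshev's inequality, this gives the stated accuracy and probability.

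The functions $y_i$ are never tabulated. One value of $y_{i+1}$ requires $km+1$ values of $y_i$, which are computed recursively, one after another. Each level enlarges the bound on the vectors involved by a factor of at most $\delta^{-C}$. So every evaluation of $\psi$ or $J$ costs at most $\delta^{-C}$. The total cost is $\delta^{-O(\kappa\log(1/\delta))}$. Only the stored sequences and one branch of the recursion are held in memory. $\blacksquare$

## 5. SHORTENING ONE DIRECTION

The point $c$ in (8) must not depend on the guess $z$. We obtain this from the fact that $R$ almost commutes with $T^K$.

**LEMMA 4.** *Let $\beta I\preceq\nabla^2u\preceq LI$ and $1/n\le\nu\le1$. Suppose that $n,L,1/\beta\le M$, $nK\delta\le1$ and $\delta\le M^{-C_1}$. Then, throughout $R^n$,*

$$0\le RT^Ku-T^KRu\le\zeta,\qquad\zeta=(2+2\log n)/n.$$

**Proof.** By Lemma 1, each $T^ju$ has the same bounds $\beta,L$. Both $R$ and $T$ are monotone and commute with the addition of constants.

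Let $t$ be the minimizer defining $RTu(b)$. Put $y=b-t\xi$, and let $\tau$ be the minimizer defining $Tu(y)$. Use this $\tau$ and this $t$ in the definition of $TRu(b)$. Since $E\langle\xi,y+\sqrt\delta\,\tau G\rangle^2\ge\langle\xi,y\rangle^2$, we get $TRu(b)\le RTu(b)$. Induction gives the left inequality.

For the right inequality we mollify, as in Krylov's estimates for Bellman equations [13]. Put $h_j(b)=E\,T^ju(b+rZ_n)$, with $r^2=1/(n^2L)$. Then

$$0\le h_j-T^ju\le1/(2n).$$

Moreover $\beta I\preceq\nabla^2h_j\preceq LI$, and $\nabla^2h_j$ is Lipschitz with constant $O^*(1)$. An average of minima is at most the minimum of the averages, so $h_{j+1}\le Th_j$.

Let $h$ be any function in $U(O^*(1))$ whose Hessian is $O^*(1)$-Lipschitz. Then

$$Th=h+\tfrac\delta2\big(n+\log\det\nabla^2h\big)+O^*(\delta^{3/2}). \tag{15}$$

Indeed, for the quadratic Taylor polynomial of $h$, the minimizer in (3) is $(\nabla^2h)^{-1/2}$ and (15) is exact. This matrix and the true minimizer both have norm $O^*(1)$, so the Taylor remainder contributes $O^*(\delta^{3/2})$.

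Fix $b$. Let $y=b-t\xi$ be the minimizing point in $Rh_j(b)$, and put

$$H=\nabla^2h_j(y),\qquad H^\circ=H-\beta(1-\nu^2)\xi\xi^{\top}.$$

By (6),

$$\nabla^2Rh_j(b)=\Big((H^\circ)^{-1}+\frac{\xi\xi^{\top}}{L\nu^2}\Big)^{-1}.$$

By (5) and (6), $y$ is an $O^*(1)$-Lipschitz function of $b$. So (15) applies to $Rh_j$ as well. The formula for the determinant of a rank-one update gives

$$\det H^\circ\ge\nu^2\det H,\qquad\det\nabla^2Rh_j(b)\ge\tfrac12\nu^2\det H^\circ.$$

Consequently

$$\begin{aligned}Rh_{j+1}(b)&\le Rh_j(b)+h_{j+1}(y)-h_j(y)\\&\le Rh_j(b)+\tfrac\delta2(n+\log\det H)+O^*(\delta^{3/2})\\&\le TRh_j(b)+\tfrac\delta2\log(2/\nu^4)+O^*(\delta^{3/2}).\end{aligned}$$

Induction on $j$ now yields

$$RT^Ku\le Rh_K\le T^KRh_0+\frac{\log(2n^4)}{2n}+O^*(\sqrt\delta)\le T^KRu+\zeta.\qquad\blacksquare$$

## 6. VALIDITY AND COST OF THE METHOD

We now prove Theorem 1, with the parameters of Section 2. Put

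$$\kappa=2\rho/\eta^2=2C_0n^{5/6}.$$

By (5), $v$ belongs to $U(\kappa)$ as a function of $Ab$. So does $d+\frac\beta2|\cdot|^2$ as a function of $b/\sqrt{\eta\rho}$. Their gradients are computed by (C), together with a one-dimensional minimization in the case of $v$. Lemma 3 therefore applies to both. Any subroutine that exceeds its cost bound is halted and counted as having failed.

*a) The initialization.* Since $T$ commutes with the addition of affine functions, $F$ does not depend on where the quadratic term is centred. By Lemma 1, $0\preceq\nabla^2F\preceq\alpha^{-1}I$. Also $\nabla F(b)=E\nabla d(b_K)$ for the walk from $b$. Hence

$$b-\alpha\nabla F(b)=E\,\pi(b_K)\in D. \tag{16}$$

By Brouwer's theorem, $\nabla F$ vanishes somewhere in $D$. So $F(o)-\min F=O^*(1)$.

Run gradient descent from $o$ with step $\alpha$, computing the gradients within $O^*(\delta)$ by Lemma 3. By (16), the iterates stay within distance 1 of $D$. Stop when the computed gradient has norm at most $1/(2M)$. Each earlier step lowers $F$ by at least $\alpha/(16M^2)$. So the initialization takes $O^*(1)$ steps, and it fails with probability $O^*(\delta^2)$.

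Assume that it has succeeded. In the new coordinates, put

$$s=\nabla F(0)=\nabla T^Ku(0),\qquad\bar c=-\alpha s,\qquad c=(1-\eta)\bar c+\eta\,o.$$

Then $|s|\le1/M$, and $\bar c,c\in D$ by (16).

*b) The starting point.* In every step $|z|\le Cn/\eta$, so $\nu\ge1/n$. Use the norm

$$\|(b,a)\|^2=|Ab|^2+|A^{-1}a|^2.$$

This is the Euclidean norm in the variables in which the walk is run. The change of variables preserves $Q$, and

$$|Q(w-w')-Q(w)|\le\|w\|\,\|w'\|+\tfrac12\|w'\|^2. \tag{17}$$

By (6), the graph of $\nabla RT^Ku$ contains the point $w_s=\big(\langle\xi,s\rangle\xi/(L\nu^2),\,s\big)$, and $\|w_s\|\le n^{-7}$.

Let $\bar w$ be the point of the graph of $\nabla T^Kv$ above the exact minimizer in operation 2. Its optimality condition gives $Q(\bar w)=-\frac12\|\bar w\|^2$. Add the gradient inequality for $T^Kv$ at $\bar w$ to that for $RT^Ku$ at $w_s$. By Lemma 4, the result is

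$$Q(\bar w-w_s)\ge-\zeta.$$

With (17), this gives $\|\bar w\|\le2\sqrt\zeta$.

Gradient descent with Lemma 3 carries out operation 2 in $O(\kappa\log M)$ iterations, with probability at least $1/2$. When it succeeds,

$$\|w_0\|\le3\sqrt\zeta. \tag{18}$$

*c) The target.* Let $p\ne0$, and let $x$ maximize $\langle p,\cdot\rangle$ over $D$. We have

$$\langle p,x-c\rangle=(1-\eta)\langle p,x-\bar c\rangle+\eta\langle p,x-o\rangle,$$

where $\langle p,x-\bar c\rangle\ge0$ and $\langle p,x-o\rangle\ge|p|$. Scale $p$ so that $\langle p,x-c\rangle=1-30\eta$. Then $|p|\le1/\eta$, $\langle p,x-\bar c\rangle\le1-29\eta$ and $|\langle p,\bar c\rangle|\le\eta$. Hence

$$-\eta\le\langle p,x\rangle\le1-28\eta.$$

If $Y=\eta x+(1-\eta)Y'$ with $Y'\in D$ and $|Y'-o|\le C_0\sqrt n$, then $|z-x|\le\rho$. By (A) and (B), this event has probability at least $\frac14(1-\eta)^n$. Suppose that it occurs.

Since $|Nz|\le\rho$, we have $|Nx|\le2\rho$. If $\nu<1$, then

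$$|N^{-1}p|\le|p|+|\langle p,z\rangle|/\rho\le2|p|+1/\rho\le3/\eta.$$

The final bound is also true when $\nu=1$.

Let $w^*=\Lambda(x,p)$, which lies on the graph of $\nabla v$. For $b=x+\alpha p$ and $a=p+\beta N^2b$ we find

$$|Nb|\le3\rho,\qquad|\langle\xi,a\rangle|/\nu\le|N^{-1}a|\le4/\eta.$$

As $1/L\le\eta^3$, these bounds and (7) give

$$Q(w^*)\le(1-28\eta)+\eta+9\eta+16\eta=1-2\eta,\qquad\|w^*\|^2\le32\rho/\eta.$$

By (18), $\|w^*\|\,\|w_0\|+\frac12\|w_0\|^2=O(n^{-5/36}\sqrt{\log n})$, which is less than $\eta$ for large $n$. So (17) gives $Q(w^*-w_0)\le1$.

*d) Proof of (8).* By Lemma 3, operation 3 is an inexact walk. The lemma remains applicable throughout, since $|Ab_k|=O^*(\delta^{-1/2})$ as long as no step has failed. Apply Lemma 2 with $\varepsilon_1$ in place of $\varepsilon$. With conditional probability at least $C^{-1}n^{-4}\varepsilon_1^{n/2}$, we have

$$Q(w^*-w_K)\le\varepsilon_1+\eta\varepsilon.$$

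Now $w^*-w_K=\Lambda(x-y,\,p-g)$ and $\langle g,x-y\rangle\le0$. So (7) gives $\langle p,x-y\rangle\le Q(w^*-w_K)$. Allowing for the error in operation 4,

$$\langle p,x-y^j\rangle\le\varepsilon_1+2\eta\varepsilon=\varepsilon\langle p,x-c\rangle.$$

This is the event in (8). Its probability is at least

$$C^{-1}n^{-4}(1-\eta)^n(1-32\eta)^{n/2}\varepsilon^{n/2}\ge\varepsilon^{n/2}\exp(-Cn^{8/9}).$$

For $p=0$, (8) is trivial.

*e) Conclusion.* Let $\bar y$ minimize $f$ over $\varepsilon c+(1-\varepsilon)D$, and let $-p$ be a supergradient of $f$ at $\bar y$. On the event in (8),

$$f(y^j)\le f(\bar y)-\langle p,y^j-\bar y\rangle\le f(\bar y).$$

So $\lceil3\varepsilon^{-n/2}\exp(Cn^{8/9})\rceil$ steps yield an $\varepsilon$-solution with probability at least $0.95$. Together with (A) and the initialization, the probability of success exceeds $2/3$.

The initialization and each step call Lemma 3 at most $\delta^{-C}$ times. Each of them therefore costs at most

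$$\exp\big(Cn^{5/6}\log^2(n/\varepsilon)\big)\le\exp\big(Cn^{8/9}\log^2(2/\varepsilon)\big),$$

with storage $(n/\varepsilon)^C$. Adding the cost of (A) gives the stated bounds.

Finally, if $n$ is below the absolute constant assumed in Section 2, use uniform sampling with $c=o$. Let $x$ maximize $\langle p,\cdot\rangle$ over $D$. Every point of $x+t(D-x)$, with $t=\varepsilon/(1+C_0n)$, satisfies the inequality in (8). So $O(t^{-n})$ samples suffice, which is within the stated bound. Theorem 1 is proved. $\blacksquare$

**Remark 2.** The points $y^j$ are feasible and do not depend on $f$. All values of $f$ can thus be requested at once. Theorem 2 shows that adapting the search to $f$, as branch and bound does, cannot improve the worst-case exponent.

**Remark 3.** Theorem 1 concerns large $n$, and its constants are too large for practical use. For fixed $n$ and $\varepsilon\to0$, the bound of [1] is better. Unlike the method of [21], ours gives no certified lower bound, and its answer is correct only with high probability.

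## 7. LOWER BOUND FOR ALL METHODS

We now prove Theorem 2. Fix $\gamma$ with $\frac12\sqrt{1-\varepsilon}\le\gamma<\sqrt{1-\varepsilon}$. For a unit vector $h$, put

$$D_h=\operatorname{conv}(\gamma B\cup\{h,-h\}),\qquad f_h(x)=-\max\{\gamma|x|,\,|\langle h,x\rangle|\}.$$

Also put $D_0=\gamma B$ and $f_0(x)=-\gamma|x|$. All these instances admit $r_0=\frac12\sqrt{1-\varepsilon}$ and $R_0=1$. Say that a point $x\ne0$ *reveals* $h$ if $|\langle h,x\rangle|\ge\gamma|x|$.

At a point which does not reveal $h$, the oracles for $(D_h,f_h)$ may answer exactly as those for $(D_0,f_0)$. Indeed, if $|x|\le\gamma$, then $x$ lies in both sets. If $|x|>\gamma$, the halfspace $\{y:\langle x,y\rangle\le\gamma|x|\}$ contains both sets and excludes $x$. The two functions agree near $x$ when $x\neq0$. At $0$, both have value $0$ and supergradient $0$.

Every $\varepsilon$-solution for $(D_h,f_h)$ reveals $h$. To see this, note that $\varepsilon c+(1-\varepsilon)D_h$ contains the points $\varepsilon c\pm(1-\varepsilon)h$. At one of them $f_h\le-(1-\varepsilon)$. On the other hand, a feasible point which does not reveal $h$ has $f_h\ge-\gamma^2>-(1-\varepsilon)$.

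Let $h$ be uniform on the sphere. For fixed $x\ne0$, the variable $1-\langle h,x\rangle^2/|x|^2$ has density proportional to $t^{(n-3)/2}(1-t)^{-1/2}$ on $(0,1)$. The second factor is increasing, so

$$P\{x\text{ reveals }h\}\le(1-\gamma^2)^{(n-1)/2}.$$

Consider an algorithm making at most $m$ calls. Fix its random choices and run it on $(D_0,f_0)$. This produces at most $m$ queries and one output, all independent of $h$. Unless one of these points reveals $h$, the run on $(D_h,f_h)$ is identical and fails. Averaging over $h$ and the random choices gives

$$\tfrac23\le(m+1)(1-\gamma^2)^{(n-1)/2}.$$

Letting $\gamma\to\sqrt{1-\varepsilon}$ completes the proof. $\blacksquare$
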